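# On the noise tolerance of no-regret learning in selfish routing

Claude

*Autonomous unpublished manuscript*

## Abstract

With suitably decreasing learning rates, the Hedge algorithm converges to the Nash equilibria of a non-atomic routing game. We ask how accurate the latency observations must be for play to remain eventually near equilibrium, when the errors are bounded but otherwise arbitrary. We construct games with $O(n)$ edges and paths, unit total demand, and affine latencies bounded by one, in which errors of size $(2/3)^n$ raise the potential infinitely often to an absolute constant above its minimum. The result applies to Hedge, and to follow-the-regularized-leader with any continuous strongly convex regularizer, under any vanishing non-summable learning rates. The errors are chosen with knowledge of the algorithm. For Hedge the exponential order is optimal: at any small fixed accuracy, the worst-case noise tolerance of games with $N$ paths is $2^{-\Theta(N)}$.

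## 1. Introduction

In a non-atomic routing game, populations of selfish travelers share a congested network (Wardrop, 1952). The equilibria minimize a convex potential (Beckmann et al., 1956; Rosenthal, 1973), and players with sublinear regret are near equilibrium on most days (Blum et al., 2006). Krichene, Drighès & Bayen (2014) proved that the whole sequence of strategies converges for a class of algorithms that includes Hedge and a discrete replicator rule. Their argument uses the fact that the potential takes finitely many values at the rest points of the replicator dynamics. They close by asking whether convergence survives sufficiently small bounded noise in the observed latencies.

A constant bias already displaces the equilibrium, so the most one can expect is that play eventually stays close to it. For unbiased random noise, almost sure convergence was proved by Krichene, Krichene, Dong & Bayen (2015). For biased noise, general results show that the asymptotic error of a *fixed* problem vanishes with the noise level; see Benaïm et al. (2012) and Paul et al. (2026). For gradient methods, Tadić & Doucet (2017) and Bolte et al. (2024) bound this error by a power of the noise level times a problem-dependent constant. For better-response dynamics in near-potential games, Candogan et al. (2013) give a bound proportional to the number of strategy profiles. These upper bounds do not say whether a large constant is necessary when the potential is convex.

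Exponential lower bounds are known for other questions. Schlisselberg et al. (2025) show that, against adversarial losses, entropic mirror descent may need its update problems solved to exponential accuracy. Vansover-Hager et al. (2026) show that mirror descent can amplify a change of initialization exponentially. In both cases the exponent grows with the time horizon. Cai et al. (2024) relate slow last-iterate convergence in zero-sum games to the long memory of regularized leaders. Anagnostides et al. (2026) prove exponential convergence times for such algorithms in finite potential games, whose potentials are not convex. We know of no earlier example of convex learning dynamics whose asymptotic amplification of observation errors is exponential in the number of strategies.

We give such an example. With $O(n)$ paths, unit demand and affine latencies bounded by one, adversarial errors of size $(2/3)^n$ cause infinitely many excursions of constant height. The same game works for every regularized leader with continuous strongly convex regularizers and vanishing non-summable rates. The finite set of potential values used by Krichene et al. (2014) can be exponentially dense in a fixed interval, and the noise leads the players through these values one at a time.

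Sections 2 and 3 describe the model and establish upper bounds, by standard arguments, for comparison. Section 4 contains the construction and the main theorem.

## 2. The model

### 2.1. Non-atomic routing game

There are $K$ populations on a directed graph. Population $k$ has mass $F_k>0$ and chooses from the set $\mathcal P_k$ of paths joining its source to its sink. Let $N=\sum_k|\mathcal P_k|$. A distribution $\mu=(\mu^1,\dots,\mu^K)$ is a point of the product $\Delta$ of the simplexes on the sets $\mathcal P_k$. It determines edge loads and path latencies
$$\phi_e(\mu)=\sum_kF_k\sum_{p\in\mathcal P_k:\,e\in p}\mu^k_p,\qquad \ell^k_p(\mu)=\sum_{e\in p}c_e(\phi_e(\mu)).$$

**Assumption 1.** *The functions $c_e$ are continuous, non-negative and non-decreasing. The game is normalized: $\sum_kF_k=1$, and $\ell_p^k\le1$ on $\Delta$.*

The game is *affine* if $c_e(\phi)=a_e\phi+a_e'$ with $a_e,a'_e\ge0$. We call $a_e$ the slope of $e$. We write $\langle f,g\rangle_F=\sum_kF_k\langle f^k,g^k\rangle$, with norm $\|\cdot\|_F$.

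### 2.2. Nash equilibria and the potential

A distribution is a *Nash equilibrium* if every used path has minimal latency in its population. The set $\mathcal N$ of Nash equilibria is the set of minimizers of the convex $C^1$ function
$$V(\mu)=\sum_e\int_0^{\phi_e(\mu)}c_e(z)\,dz,$$
whose derivative at $\mu$ is $\langle\ell(\mu),\cdot\rangle_F$. Let $V_{\mathcal N}$ be its minimum. By convexity, the average player could save at least $V(\mu)-V_{\mathcal N}$ by moving to a shortest path.

We call $\nu$ *tied* if, within each population, all paths have the same latency at $\nu$. A tied distribution is a Nash equilibrium. If the game is affine and $\nu$ is tied, expanding $V$ at $\nu$ gives
$$V(\mu)-V_{\mathcal N}=\frac12\sum_ea_e\big(\phi_e(\mu)-\phi_e(\nu)\big)^2.\tag{1}$$

### 2.3. Restricted Nash equilibria and ladders

A *restricted Nash equilibrium* (Fischer & Vöcking, 2004) is a distribution at which the used paths of each population have equal latencies. These are the minimizers of $V$ on the faces of $\Delta$. Hence $V$ takes a finite number $R\le2^N$ of values on them. We use restricted equilibria of a special kind.

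**Definition 2.1 (Inverted equilibrium).** *A distribution is an inverted equilibrium if every used path has maximal latency in its population.*

**Definition 2.2 (Ladder).** *A ladder of mesh $\eta$ is a sequence $\nu_0,\dots,\nu_m$ of inverted equilibria such that $\nu_0$ is tied and $\|\ell(\nu_{j+1})-\ell(\nu_j)\|_\infty\le\eta$ for all $j<m$.*

## 3. No-regret learning with noisy observations

### 3.1. The online learning framework

On day $\tau$ the populations play $\mu^{(\tau)}$ and observe
$$\hat\ell^{(\tau)}=\ell(\mu^{(\tau)})+\xi^{(\tau)}.$$
The noise has *level* $\delta$ if $\|\xi^{(\tau)}\|_\infty\le\delta$ for all $\tau$.

**Assumption 2.** *The learning rates satisfy $\gamma_\tau>0$, $\gamma_\tau\to0$ and $\sum_\tau\gamma_\tau=\infty$.*

Both assumptions are in force whenever we discuss learning.

**Definition 3.1 (Regularized leader).** *Let $\psi(\mu)=\sum_kF_k\psi_k(\mu^k)$, where each $\psi_k$ is continuous and strongly convex on its simplex. Given initial scores $Y^{(0)}\in\mathbb R^N$, the regularized leader plays*
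$$\mu^{(\tau)}=\Phi(Y^{(\tau)}),\qquad Y^{(\tau+1)}=Y^{(\tau)}+\gamma_\tau\hat\ell^{(\tau)},$$
*where $\Phi(Y)=\arg\min_{\mu\in\Delta}\{\langle Y,\mu\rangle_F+\psi(\mu)\}$.*

Negative entropy gives Hedge, $\mu^{(\tau+1)}_p\propto\mu_p^{(\tau)}\exp(-\gamma_\tau\hat\ell_p^{(\tau)})$, with an arbitrary positive initial distribution.

Multiplying $\psi$, $Y^{(0)}$ and the rates by a common factor does not change the play. We may therefore take $\psi$ to be $1$-strongly convex for $\|\cdot\|_F$. We use the Fenchel coupling (Mertikopoulos & Sandholm, 2016),
$$G(\nu,Y)=\langle Y,\nu\rangle_F+\psi(\nu)-\min_{\mu\in\Delta}\{\langle Y,\mu\rangle_F+\psi(\mu)\}.$$
It is continuous in $\nu$ and convex in $Y$. Since $\psi$ equals its biconjugate, $\inf_YG(\nu,Y)=0$ for every $\nu\in\Delta$. Strong convexity gives
$$G(\nu,Y)\ge\tfrac12\|\nu-\Phi(Y)\|_F^2,\tag{2}$$
$$G(\nu,Y+Z)\le G(\nu,Y)+\langle Z,\nu-\Phi(Y)\rangle_F+\tfrac12\|Z\|_F^2.\tag{3}$$

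### 3.2. Accuracy on average

**Proposition 1.** *Under noise of level $\delta$, every regularized leader satisfies*
$$\limsup_{T\to\infty}\frac{\sum_{\tau\le T}\gamma_\tau\,(V(\mu^{(\tau)})-V_{\mathcal N})}{\sum_{\tau\le T}\gamma_\tau}\le2\delta.$$
*In particular, $\liminf_\tau V(\mu^{(\tau)})\le V_{\mathcal N}+2\delta$.*

*Proof.* For $\nu\in\mathcal N$, convexity gives $V(\mu^{(\tau)})-V_{\mathcal N}\le\langle\hat\ell^{(\tau)},\mu^{(\tau)}-\nu\rangle_F+2\delta$. By (3), the $\gamma_\tau$-weighted sum of these inner products is at most $G(\nu,Y^{(0)})+O(\sum_{\tau\le T}\gamma_\tau^2)$. This is $o(\sum_{\tau\le T}\gamma_\tau)$. □

### 3.3. Accuracy on all late days

The next bound follows the scheme of Tadić & Doucet (2017): the potential can increase only near one of its critical values.

**Proposition 2.** *Under noise of level $\delta\in(0,1]$, Hedge satisfies*
$$\limsup_\tau V(\mu^{(\tau)})-V_{\mathcal N}\le6R\,\delta^{2/3}.$$

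*Proof.* Let $\bar\ell^k$ be the mean of $\ell^k(\mu)$ under $\mu^k$, and let $\sigma(\mu)^2=\sum_kF_k\operatorname{Var}_{\mu^k}(\ell^k(\mu))$. Expanding the update at $\mu=\mu^{(\tau)}$ and applying the Cauchy–Schwarz inequality,
$$V(\mu^{(\tau+1)})-V(\mu)=-\gamma_\tau\sum_kF_k\operatorname{Cov}_{\mu^k}(\ell^k,\hat\ell^k)+o(\gamma_\tau)\le-\gamma_\tau\sigma(\sigma-\delta)+o(\gamma_\tau).$$
The remainder is uniform on $\Delta$. So for large $\tau$ the potential can increase only if $\sigma(\mu)<2\delta$.

Suppose $\sigma(\mu)<2\delta$ and put $\eta=(4\delta^2)^{1/3}$. Consider the face spanned by the paths with $\ell^k_p(\mu)\ge\bar\ell^k-\eta$, and let $\nu$ minimize $V$ on it. Convexity gives $V(\nu)\ge V(\mu)-\eta$. By Chebyshev's inequality, the other paths carry total mass at most $\sigma^2/\eta^2\le\eta$. Moving this mass into the face raises $V$ by at most $\eta$, so $V(\nu)\le V(\mu)+\eta$. Thus $V(\mu)$ lies in the closed $\eta$-neighborhood $I$ of the $R$ restricted equilibrium values.

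Every number strictly between $\liminf V(\mu^{(\tau)})$ and $\limsup V(\mu^{(\tau)})$ is crossed upward infinitely often, by steps that tend to zero. It therefore belongs to $I$, which has measure at most $2R\eta$. By Proposition 1, the upper limit is at most $V_{\mathcal N}+2\delta+2R\eta\le V_{\mathcal N}+6R\delta^{2/3}$. □

**Remark 1.** Projected gradient descent, $\mu^+=\operatorname{Proj}_\Delta(\mu-\gamma_\tau\hat\ell)$, has asymptotic error at most $5\delta\sqrt N$ for $\delta>0$. To see this, put $d=(\mu^+-\mu)/\gamma_\tau$, so that $\langle\hat\ell+d,\nu-\mu^+\rangle_F\ge0$ for all $\nu\in\Delta$. Let $\tau$ be large. If $\|d\|_F\ge2\delta\sqrt N$, taking $\nu=\mu$ shows that $V$ falls by at least $\gamma_\tau\delta^2N$. Otherwise, taking $\nu\in\mathcal N$ gives
$$V(\mu^+)-V_{\mathcal N}\le2\delta+\sqrt2\|d\|_F+O(\gamma_\tau)\le5\delta\sqrt N.$$
The second case occurs infinitely often because the rates are not summable, and the bound follows.

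## 4. Escape from Nash equilibria

Proposition 1 and Remark 1 might suggest that the factor $R\le 2^N$ in Proposition 2 is an artifact of the proof. We show that an exponential factor is necessary. We first prove that noise can lead the players up any ladder, and then build a tall ladder of exponentially small mesh.

### 4.1. Climbing a ladder

A regularized leader avoids a short path as long as that path has a large accumulated score. The noise will build up such scores in advance, then let them run down while the players move along the ladder.

**Lemma 1.** *Suppose an affine game has a ladder $\nu_0,\dots,\nu_m$ of mesh $\eta>0$. For every regularized leader there is noise of level $3\eta$ under which $\nu_m$ is a limit point of $(\mu^{(\tau)})$ and $\liminf_\tau V(\mu^{(\tau)})=V_{\mathcal N}$.*

*Proof.* Fix $\varepsilon>0$ so small that $\|\mu-\nu\|_F<\varepsilon$ implies $\|\ell(\mu)-\ell(\nu)\|_\infty\le\eta/2$. Starting from any day and any scores, we bring the potential within $\varepsilon$ of $V_{\mathcal N}$, and then bring the distribution within $\varepsilon$ of $\nu_m$, in finite time. Repeating this with $\varepsilon\to0$ proves the lemma.

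First use zero noise. By Proposition 1 and (1), we reach a day $\tau_0$ such that
$$V(\mu^{(\tau_0)})\le V_{\mathcal N}+\varepsilon,\qquad\|\ell(\mu^{(\tau_0)})-\ell(\nu_0)\|_\infty\le\eta,$$
and $\gamma_\tau\le1$ for all $\tau\ge\tau_0$.

Let $\nu(s)$, $s\in[0,1]$, be the piecewise linear curve through $\mu^{(\tau_0)},\nu_0,\dots,\nu_m$. Define vectors $H(s)$ and $d(s)$ by
$$H_p^k(s)=\max_{p'\in\mathcal P_k}\ell^k_{p'}(\nu(s)),\qquad d^k_p(s)=\big(H_p^k(s)-\ell_p^k(\nu(s))-2\eta\big)_+.$$
Along each segment, every latency varies by at most $\eta$. Since $\nu_0$ is tied, $d$ vanishes on the first segment. On any other segment, a used path is used at an endpoint, where its latency is maximal. Hence $d$ is Lipschitz, and
$$d\ge0,\qquad d(0)=0,\qquad\langle d(s),\nu(s)\rangle_F=0,\qquad\|H(s)-d(s)-\ell(\nu(s))\|_\infty\le2\eta.\tag{4}$$

There is a Lipschitz curve $Z(s)$ with $Z(0)=Y^{(\tau_0)}$ and $G(\nu(s),Z(s))<\varepsilon^2/2$. Indeed, for each $s$ some score vector satisfies this inequality on a neighborhood of $s$. For $s=0$ take $Y^{(\tau_0)}$, and for $s\ne0$ take a neighborhood that excludes $0$. Combine finitely many of these vectors by a Lipschitz partition of unity, and use the convexity of $G$ in $Y$.

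For $r\ge0$, adding $rd(s)$ to $Z(s)$ leaves the first two terms of $G(\nu(s),\cdot)$ unchanged, by (4), and does not decrease the minimum in its definition. So (2) gives
$$\|\Phi(Z(s)+rd(s))-\nu(s)\|_F<\varepsilon\qquad\text{for all }r\ge0.\tag{5}$$

Let $\Lambda\ge1$ be a Lipschitz constant for $Z$ and $d$ in the sup norm, and put $\alpha=\eta/(4\Lambda)$. Starting from $s_{\tau_0}=0$ and $r_{\tau_0}=2e^{2/\alpha}$, set
$$r_{\tau+1}=r_\tau-\gamma_\tau,\qquad s_{\tau+1}=\min\{1,\ s_\tau+\alpha\gamma_\tau/r_\tau\},$$
until the first day $T$ with $r_T<2$. This day exists by Assumption 2, and $r_T\ge1$. For $\tau<T$ we have $\log(r_\tau/r_{\tau+1})\le2\gamma_\tau/r_\tau$. Therefore $\sum_{\tau_0\le\tau<T}\gamma_\tau/r_\tau>1/\alpha$, and $s_T=1$.

Put $W_\tau=Z(s_\tau)+r_\tau d(s_\tau)$, so that $W_{\tau_0}=Y^{(\tau_0)}$. For $\tau_0\le\tau<T$ choose
$$\xi^{(\tau)}=\frac{W_{\tau+1}-W_\tau}{\gamma_\tau}+H(s_\tau)-\ell(\Phi(W_\tau)).$$
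By induction, $Y^{(\tau)}-W_\tau$ is constant on each $\mathcal P_k$, so $\mu^{(\tau)}=\Phi(W_\tau)$. By (5), $\mu^{(T)}$ is within $\varepsilon$ of $\nu_m$. Finally,
$$\Big\|\frac{W_{\tau+1}-W_\tau}{\gamma_\tau}+d(s_\tau)\Big\|_\infty\le\Lambda\alpha\,\frac{1+r_{\tau+1}}{r_\tau}\le\frac\eta2.$$
Together with (4) and (5), this gives $\|\xi^{(\tau)}\|_\infty\le\eta/2+2\eta+\eta/2=3\eta$. □

### 4.2. A quadratic program with many stationary points

Fix $n\ge1$. From here on, all constants implicit in $O(\cdot)$ are absolute.

The construction moves a point $(x,2y)$ back and forth on a quarter circle. Two banks of switches, with binary weights, contribute $Cx^2$ and $4Cy^2$ to a quadratic form, which is thus constant along the arc. At either end of the arc one coordinate vanishes, and its bank can be reset at no cost. In this way $C$ can be counted down in steps of $2^{-n}$.

The circle is replaced by a polygon with $2^n+1$ vertices, described by $O(n)$ inequalities. Such descriptions by repeated folding are due to Ben-Tal & Nemirovski (2001). Our inequalities form a degenerate Klee–Minty cube (Klee & Minty, 1972; see Gärtner et al., 2013, for its projections). We also use the tent-map expansion of a parabola, as in Yarotsky (2017). The resulting ladder is a finite analogue of Whitney's (1935) arc of critical points on which a function is not constant.

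**Variables.** The variables are $x_i,y_i$ for $0\le i\le n$, $b_i$ for $1\le i\le n$, and $h_i$ for $0\le i<n$. The subscript is the *level* of the variable. Define linear forms
$$h_n=h_{n+1}=0,\qquad b_0=x_0+y_0-h_0,\qquad L=x_0+2y_0-2h_0,$$
$$u_0=y_0,\qquad u_i=4h_{i-1}-h_i\quad(1\le i\le n+1).$$

**Hard forms.** These play the role of inequality constraints. They are:

- $A_i=2u_i-u_{i+1}$ and $A_i'=2b_i-2u_i-u_{i+1}$, of level $i$, for $0\le i\le n$;
- $x_{i-1}-x_i$, $\ y_{i-1}-y_i$ and $b_{i-1}-b_i$, of level $i$, for $1\le i\le n$;
- $x_0$, of level $0$.

Since $\sum_{i=1}^n4^{-i}u_i=h_0$ and $u_{n+1}=0$,
$$L=x_0+\sum_{i=0}^n4^{-i}A_i.\tag{6}$$
Let $\lambda_A^0$ be the coefficient of the hard form $A$ on the right of (6), with $\lambda_A^0=0$ for the forms that do not appear.

**Soft forms.** Let $\omega_i=2^{-i}/(1-2^{-n})$, so that $\sum_{i=1}^n\omega_i=1$. Define
$$\begin{aligned}Q={}&x_0^2+18y_0^2+2h_0^2+\sum_{i=1}^n\big[3\cdot2^{-i}h_i^2+\omega_i(x_i^2+y_i^2+b_i^2)\big]\\&+2(x_0-y_0)^2+2(y_0+h_0)^2+(x_0+h_0)^2+\sum_{i=1}^n4\cdot2^{-i}(h_{i-1}-h_i)^2.\end{aligned}$$
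Write the first line as $\sum_vq_vv^2$, a sum over the variables. Write the second as $\sum_Bq_BB^2$, and call its forms $B$ *soft*. The first three soft forms have level $0$, and $h_{i-1}-h_i$ has level $i$.

Every weight $q$ of level $i$ lies in $[2^{-i},18\cdot2^{-i}]$. A hard or soft form of level $i$ has $O(1)$ nonzero coefficients. They are bounded integers, on variables of levels $i-1$, $i$ or $i+1$. Each variable occurs in $O(1)$ forms.

Let $U$ be the subspace on which $x_i=x_0$, $y_i=y_0$ and $b_i=b_0$ for all $i$.

**Lemma 2.** *On $U$,*
$$x_0^2+4y_0^2=L^2-\sum_{i=0}^n4^{-i}A_iA_i',\qquad Q=6(x_0^2+4y_0^2)-\frac12\sum_{i=0}^n2^{-i}A_iA_i'.$$

*Proof.* Write $x,y,h,b$ for $x_0,y_0,h_0,b_0$. On $U$,
$$A_iA_i'=4u_i(b-u_i)-2bu_{i+1}+u_{i+1}^2.\tag{7}$$
This equals $4D_i-D_{i+1}$, where $D_i=u_i(b-u_i)-bh_i$. Now $D_{n+1}=0$ and
$$4D_0=4xy-4xh-8yh+4h^2=L^2-x^2-4y^2,$$
so the first identity follows by telescoping.

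Summing (7) with weights $2^{-i}$ gives
$$\sum_{i=0}^n2^{-i}A_iA_i'=4y(x-h)-2\sum_{i=1}^n2^{-i}u_i^2.$$
Also, $3h_i^2+4(h_{i-1}-h_i)^2=u_i^2-12h_{i-1}^2+6h_i^2$. Telescoping again,
$$\sum_{i=1}^n2^{-i}\big[3h_i^2+4(h_{i-1}-h_i)^2\big]=2y(x-h)-6h^2-\frac12\sum_{i=0}^n2^{-i}A_iA_i'.$$
The remaining terms of $Q$ add up to
$$2x^2+19y^2+2h^2+(x+y-h)^2+2(x-y)^2+2(y+h)^2+(x+h)^2,$$
which equals $6x^2+24y^2+6h^2-2y(x-h)$. Adding the two parts proves the second identity. □

**Switches.** A switch $g$ has a weight $q_g$ and is attached to a variable $v_g$. The $x$-switches are:

- one of weight $2^j$ attached to $x_0$, for each $0\le j\le n$;
- one of weight $2^{-i}$ attached to $x_i$, for each $1\le i\le n$;
- a *spare*, of weight $2^{-n}$, attached to $x_n$.

The $y$-switches are defined in the same way, with no spare and with all weights multiplied by $4$.

Let $C\in2^{-n}\mathbb Z\cap[0,2^n]$. A set $S$ of switches has *value* $C$ if its $x$-weights sum to $C$ and its $y$-weights sum to $4C$. For such a set put $Q_S=Q+\sum_{g\in S}q_gv_g^2$. By Lemma 2, on $U$,
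$$Q_S=(6+C)L^2-\sum_{i=0}^n\beta_iA_iA_i',\qquad\beta_i=(6+C)4^{-i}+2^{-i-1}.\tag{8}$$

**Stationary points.** For $t\in2^{-n}\mathbb Z\cap[0,1]$, let $t_0=t$ and $t_{i+1}=2\min(t_i,1-t_i)$. Then $t_n\in\{0,1\}$ and $t_{n+1}=0$. Define the point $w=w(C,t)$ by
$$b_i=b:=\frac1{(6+C)(1+t^2)},\qquad x_i=b(1-t^2),\qquad y_i=bt,\qquad h_i=bt_i(1-t_i).$$
These formulas agree with the definitions of $b_0$, $h_n$ and $h_{n+1}$. So $w\in U$, all coordinates $w_v$ lie in $[0,b]$, and $L(w)=1/(6+C)$.

The identity $4t_i(1-t_i)-t_{i+1}(1-t_{i+1})=t_{i+1}$ gives $u_i(w)=bt_i$. Hence
$$A_i(w)=b(2t_i-t_{i+1}),\qquad A_i'(w)=b(2-2t_i-t_{i+1}).$$
Both numbers lie in $[0,2b]$, and at least one of them is zero. In particular, every hard form is non-negative at $w$, and $Q_S(w)=1/(6+C)$.

**Lemma 3.** *Let $S$ have value $C$, and let $w=w(C,t)$. There are numbers $\lambda_A\ge0$, indexed by the hard forms, such that $\lambda_AA(w)=0$, $\ \lambda_A=O(2^{-i})$ at level $i$, and the following identity of linear forms holds:*
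$$\sum_vq_vw_v\,v+\sum_{B\text{ soft}}q_BB(w)\,B+\sum_{g\in S}q_gw_{v_g}\,v_g+\sum_{A\text{ hard}}(\lambda_A-\lambda_A^0)\,A=0.\tag{9}$$

*Proof.* Set $\lambda_{A_i}=\frac12\beta_iA_i'(w)$, $\ \lambda_{A_i'}=\frac12\beta_iA_i(w)$ and $\lambda_{x_0}=0$. These multipliers are non-negative and satisfy $\lambda_AA(w)=0$. At level $i$ they are at most $\beta_i/(6+C)=O(2^{-i})$.

The first three sums in (9) equal $\frac12dQ_S(w)$. Differentiating (8) along $U$ shows that the linear form
$$E=\tfrac12dQ_S(w)+\sum_{i=0}^n(\lambda_{A_i}A_i+\lambda_{A_i'}A_i')-L$$
vanishes on $U$.

Let $z$ stand for any of the letters $x,y,b$. For $j\ge1$, let $E[z_j]$ be the coefficient of the variable $z_j$ in $E$. Contributions to it come only from $\omega_jz_j^2$, from at most two switches attached to $z_j$, and from the term $2b_j$ of $A_j'$. Thus $0\le E[z_j]=O(2^{-j})$. Since $E$ vanishes on $U$,
$$E=\sum_z\sum_{j=1}^nE[z_j]\,(z_j-z_0)=-\sum_z\sum_{i=1}^n\Big(\sum_{j\ge i}E[z_j]\Big)(z_{i-1}-z_i).$$
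Give the hard form $z_{i-1}-z_i$ the multiplier $\sum_{j\ge i}E[z_j]$. This multiplier is non-negative and $O(2^{-i})$, and the form vanishes at $w$. Equation (9) now follows from (6). □

### 4.3. The network

We realize these stationary points as inverted equilibria. Put $\theta=2/3$. At level $i$, latency changes will be scaled by $\theta^i$ and flows by $\theta^{-i}$. The inequality $\theta<1$ makes the mesh small, $\theta>1/2$ makes the masses summable, and $\theta^2<1/2$ keeps the slopes bounded.

For a hard or soft form $A$ of level $j$ and a variable $v$ of level $i$, let $A[v]$ be the coefficient of $v$ in $A$, and put
$$n_{A,v}=6\,\theta^{j-i}A[v].$$
This is a bounded integer, because $|i-j|\le1$ whenever $A[v]\ne0$.

**Edges.** The network contains the following vertex-disjoint directed paths, which we call *strands*. A strand with no edges is a single vertex.

1. Each variable $v$ has a one-edge strand, its *master*.
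2. Each hard or soft form $A$ has two strands, $A^+$ and $A^-$. For each $v$ we place $|n_{A,v}|$ edges, called *copies* of $v$, on $A^+$ if $n_{A,v}>0$ and on $A^-$ if $n_{A,v}<0$. If $A$ is soft of level $j$, then $A^-$ has one *extra edge*, of slope $36\theta^{2j}/q_A$.
3. Each switch $g$, attached to a variable of level $i$, has a one-edge strand of slope $\theta^{2i}/q_g$.

Let $N_v=O(1)$ count the master and the copies of $v$. If $v$ has level $i$, each of these edges has slope $N_v\theta^{2i}/q_v$. No edge on a strand has a constant term.

**Populations.** There are three kinds.

1. For each form $A$, a *form population* chooses between $A^+$ and $A^-$.
2. For each copy of $v$, a *tie population* chooses between that single edge and the master of $v$.
3. For each variable $v$ of the form $x_i$ or $y_i$, a *switch population* chooses among the master of $v$ and the edges of the switches attached to $v$.

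Each population has its own source and sink. For each of its choices, add an entry edge from the source to the start of that choice, and an exit edge from its end to the sink. These edges have slope zero. No edge joins two strands, and the choices of a population lie on different strands. So the graph is acyclic, and the listed choices are all the source–sink paths of each population.

A population whose form or variable has level $i$ gets mass $M(3/4)^i$, where $M$ is a large absolute constant. There are $O(n)$ edges and paths. The total mass, the slopes, and the number of edges on each path are all $O(1)$.

**The tied distribution.** Define $\nu_0$ as follows. The population of a hard form $A$ of level $j$ sends flow $\lambda^0_A/(6\theta^j)$ on $A^-$ and the rest on $A^+$. Tie populations and populations of soft forms split evenly. Switch populations use only their masters.

Give the exit edges latency zero. Give the entry edges non-negative constant latencies that make $\nu_0$ tied. These constants can be taken to be $O(1)$, so all path latencies are $O(1)$ throughout $\Delta$.

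**Lemma 4.** *Let $S$ have value $C$, and let $w=w(C,t)$. There is an inverted equilibrium $\nu(S,t)$ with*
$$V(\nu(S,t))-V_{\mathcal N}=\frac1{2(6+C)}.$$
*Its edge latencies differ from those at $\nu_0$ by:*

- *$\theta^iw_v$ on the master and copies of each variable $v$ of level $i$, and on the edges of the switches in $S$ attached to $v$;*
- *$6\theta^jB(w)$ on the extra edge of each soft form $B$ of level $j$;*
- *zero on all other edges.*

*Proof.* Take the multipliers of Lemma 3. Put $f_A=\lambda_A-\lambda_A^0$ for hard forms and $f_A=q_AA(w)$ for soft forms.

Starting from $\nu_0$, move the signed amount $f_A/(6\theta^j)$ from $A^+$ to $A^-$, for each form $A$ of level $j$. For each $g\in S$ attached to a variable $v$ of level $i$, move $\theta^{-i}q_gw_v$ from the master to the edge of $g$. The total load on the master and copies of $v$ then changes by
$$-\theta^{-i}\Big(\sum_Af_AA[v]+\sum_{g\in S:\,v_g=v}q_gw_v\Big)=\theta^{-i}q_vw_v,$$
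where the equality is the coefficient of $v$ in (9). Now adjust each tie population so that the load on its copy has changed by exactly $\theta^{-i}q_vw_v/N_v$. This preserves the total, so the master has the same change.

Every amount moved at level $i$ is $O(\theta^{-i}2^{-i})=O((3/4)^i)$. For the switch populations of level $0$, this uses $Cw_{x_0}\le1$ and $4Cw_{y_0}\le4$. For a hard form, the new flow on $A^-$ is $\lambda_A/(6\theta^j)\ge0$. The flows on switch edges are also non-negative. Hence one absolute choice of $M$ makes all these distributions feasible.

Multiplying the load changes by the slopes gives the stated latency changes. We check that the distribution is an inverted equilibrium.

- The two paths of a tie population change by the same amount.
- For a soft form $A$ of level $j$, the copies change the latency of $A^+$ minus that of $A^-$ by $6\theta^jA(w)$. The extra edge cancels this difference.
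- For a hard form the difference is $6\theta^jA(w)\ge0$, so $A^+$ has maximal latency. The path $A^-$ is used only if $\lambda_A>0$, and then $A(w)=0$.
- In a switch population, the master and the switches in $S$ all gain $\theta^iw_v\ge0$. The other paths gain nothing and are unused.

Finally, in (1) the master and copies of $v$ contribute $\frac12q_vw_v^2$. The extra edge of $B$ contributes $\frac12q_BB(w)^2$, and the edge of $g\in S$ contributes $\frac12q_gw_{v_g}^2$. The total is $\frac12Q_S(w)=1/(2(6+C))$. □

### 4.4. A ladder of exponentially small mesh

**Proposition 3.** *The network has a ladder of mesh $O(\theta^n)$ whose last point has potential $V_{\mathcal N}+1/12$.*

*Proof.* Let $S^x_C$ and $S^y_C$ be the sets of non-spare $x$- and $y$-switches given by the binary expansion of $C$. The sets
$$S_C=S_C^x\cup S_C^y\qquad\text{and, for }C>0,\qquad S_C'=S^x_{C-2^{-n}}\cup\{\text{spare}\}\cup S_C^y$$
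both have value $C$.

Begin with $\nu_0$, followed by $\nu(S_{2^n},0)$. Then, for $C=2^n,\ 2^n-2^{-n},\dots,2^{-n}$ in turn:

1. follow $\nu(S_C,t)$ as $t$ increases from $0$ to $1$ in steps of $2^{-n}$;
2. pass to $\nu(S_C',1)$;
3. follow $\nu(S_C',t)$ as $t$ decreases to $0$ in steps of $2^{-n}$;
4. pass to $\nu(S_{C-2^{-n}},0)$.

The last point has $C=0$, so Lemma 4 gives its potential. Since paths have $O(1)$ edges, it remains to bound the change in each edge latency at each step, again by Lemma 4.

At the initial step, all coordinates of $w(2^n,0)$ are at most $2^{-n}$.

In moves 1 and 3, $t_i$ changes by at most $2^{i-n}$. So the variables and soft forms of level $i$ change by $O(2^{i-n})$. The corresponding latencies change by $O(\theta^i2^{i-n})$, which is $O(\theta^n)$ because $2\theta>1$.

In move 2, only $x$-switches are altered, and every $x_i$ is zero. No latency changes.

In move 4, every $y_i$ is zero, so altering the $y$-switches has no effect. The coordinates of $w$ change by $O(2^{-n})$. The only $x$-switch altered is the spare, whose edge has latency at most $\theta^n$. □

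### 4.5. Exponentially small noise tolerance

**Theorem 1.** *There are absolute constants $c\in(0,1)$ and $\kappa>0$ with the following property. For every $n\ge1$ there is a normalized affine routing game on an acyclic graph, with at most $\kappa n$ edges and $\kappa n$ paths, and with latency coefficients in $[0,1]$. In this game, for every regularized leader, all initial scores, and all rates satisfying Assumption 2, some noise sequence of level $(2/3)^n$ gives*
$$\liminf_{\tau\to\infty}V(\mu^{(\tau)})=V_{\mathcal N},\qquad\limsup_{\tau\to\infty}V(\mu^{(\tau)})\ge V_{\mathcal N}+c.$$

*Proof.* Let $F=O(1)$ be the total mass of the network of Section 4.3. Divide the masses by $F$ and multiply the slopes by $F$. This preserves $\ell$ and divides $V$ by $F$.

Next divide all latency functions by a large absolute constant. Choose it so that all coefficients and path latencies are at most $1$, and so that the ladder of Proposition 3 has mesh $\theta^n/3$. The potential of its last point still exceeds $V_{\mathcal N}$ by an absolute constant. Apply Lemma 1. □

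Every path in this network has a private entry edge. The noise can therefore be viewed as the error in a single public report of edge latencies.

The REP rule of Krichene et al. (2014) is
$$\mu_p^{k,(\tau+1)}=\mu_p^{k,(\tau)}\Big(1+\gamma_\tau\big(\langle\mu^{k,(\tau)},\hat\ell^{k,(\tau)}\rangle-\hat\ell_p^{k,(\tau)}\big)\Big).$$

**Corollary 1.** *The conclusion of Theorem 1 holds for REP, with noise of level $2(2/3)^n$, for every positive initial distribution and all rates $\gamma_\tau\le1/2$ satisfying Assumption 2.*

*Proof.* For bounded observations, a Hedge step can be written as
$$\mu_p^+=\mu_p\big(1+\gamma_\tau(\langle\mu^k,\hat\ell^k\rangle-\hat\ell_p+\zeta_p)\big),\qquad\|\zeta\|_\infty=O(\gamma_\tau).$$
Summing over $p\in\mathcal P_k$ gives $\langle\mu^k,\zeta^k\rangle=0$. So this is exactly the REP step for the observation $\hat\ell-\zeta$.

Run REP without noise until all remaining rates are small enough to ensure $\|\zeta\|_\infty\le(2/3)^n$. The distribution stays positive. From that day on, reproduce the Hedge trajectory given by Theorem 1. □

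Let $\delta^*(N,\varepsilon)$ be the supremum of the noise levels at which Hedge guarantees $\limsup_\tau V(\mu^{(\tau)})\le V_{\mathcal N}+\varepsilon$. The guarantee must hold in all normalized games with at most $N$ paths, for all positive initial distributions and all rates satisfying Assumption 2.

**Corollary 2.** *For $0<\varepsilon<c$ and $N\ge\kappa$,*
$$\Big(\frac{\varepsilon}{6\cdot2^N}\Big)^{3/2}\le\delta^*(N,\varepsilon)\le\Big(\frac23\Big)^{\lfloor N/\kappa\rfloor}.$$
*Thus $\delta^*(N,\varepsilon)=2^{-\Theta(N)}$ for each fixed $\varepsilon\in(0,c)$. The same bounds hold if only affine games are allowed.*

*Proof.* The lower bound follows from Proposition 2 and $R\le2^N$. The upper bound is Theorem 1 with $n=\lfloor N/\kappa\rfloor$. □

## 5. Conclusion

On a fixed network, sufficiently accurate observations keep Hedge near equilibrium on all late days. In the worst case, the required accuracy is exponential in the number of paths, even for affine latencies. The convergence theorem of Krichene et al. (2014) therefore has no extension to bounded adversarial noise whose tolerance is inverse polynomial in the size of the network. Changing the regularizer or the learning rates, within Definition 3.1 and Assumption 2, does not help. Time averages and projected gradient descent do not have this exponential sensitivity.

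The result is asymptotic, and the noise depends on the algorithm. Each excursion in our proof uses a cumulative learning rate at least exponential in the inverse noise level, so we claim nothing about short horizons or unbiased random noise. We do not know whether exponential sensitivity can occur with a single population allowed to use all its source–sink paths, or with errors that are a fixed function of the current flow.
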